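# The Sharp Threshold for Procrustes–Wasserstein Alignment and Multivariate Regression with Unpaired Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised alignment learns a linear map between two point clouds whose points are not paired. Existing sharp thresholds for the planted Gaussian model concern either the hidden pairing or a scalar response. In applications, however, the goal is usually the map, and both clouds are high-dimensional. This paper determines when a $d\times m$ matrix with orthonormal columns can be learned from $n$ unpaired noisy examples. For all $m\le d$ with $dm\to\infty$ and $dm\le n^{1-\delta}$, we identify an explicit effective sample size and prove an all-or-nothing transition where it equals $dm$, up to logarithmic factors: (1) below the transition, the two clouds are indistinguishable from independent ones, and (2) above it, an exhaustive search estimates the map consistently, even where the pairing cannot be recovered. This determines the critical signal-to-noise ratio up to a factor $1+o(1)$ whenever $m\gg\log\log(dm)$. For a rotation of $\mathbb R^d$ with $n\ge d^3$, it is $(2+o(1))(\log d)/d$.

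## 1 Introduction

Two embeddings of the same objects often agree up to a rotation. Learning this rotation without paired examples is the basis of unsupervised word translation [2], and is known as the Procrustes–Wasserstein problem [7].

Several works study a planted version of the problem [4, 11, 19]. The learner receives Gaussian points $x_1,\dots,x_n\in\mathbb R^d$ and, in an unknown order, the points

$$y_i=\rho\,Q^\top x_i+\sqrt{1-\rho^2}\,w_i\in\mathbb R^m. \tag{1}$$

Here $Q^\top Q=I_m$, the $w_i$ are Gaussian noise, and $\mathsf{snr}=\rho^2/(1-\rho^2)$. The case $m=d$ is Procrustes–Wasserstein alignment, and general $m$ is shuffled regression with multivariate responses. For $m=d$, Even et al. [4] recover $Q$ if $\mathsf{snr}\gg d$ when $d\ll\log n$, and if $\mathsf{snr}\to\infty$ when $d\gg\log n$.

Two questions remain open in this line of work.

**Learning the map without the pairing.** Recovering almost all pairs requires $\frac m2\log(1+\mathsf{snr})\ge(1-o(1))\log n$, even if $Q$ is known. Any guarantee that passes through the pairing therefore gets worse with more data. To our knowledge, the threshold for $Q$ itself has not been determined for any $m>1$.

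**Detecting the dependence.** Li [11] studies when low-degree polynomials can distinguish (1) from two independent clouds. Those bounds do not determine what an unrestricted test can do.

We answer both questions when there are polynomially more samples than parameters. Table 1 gives the answer for rotations.

| Regime, with $m=d\to\infty$ | SNR necessary for the pairing | Threshold for learning $Q$ and for detection |
|---|---|---|
| $d\ll\log n$ | $n^{(2-o(1))/d}$ | $2(\log d)/d$ |
| $\log n\ll d\le n^{1/3}$ | $2(\log n)/d$ | $2(\log d)/d$ |
| $d^2=n^a$, $\ 2/3\le a<1$ | $2(\log n)/d$ | $2(\sqrt{2-a}-\sqrt{1-a})^2(\log n)/d$ |

*Table 1: Thresholds for rotations, up to factors $1+o(1)$.*

Our contributions are the following.

- We give an explicit exponent $\Psi$ such that both estimation and detection pass from impossible to possible at $\Psi=\log(dm)\pm O(\log\log(dm))$. (Section 4)
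- We derive the critical SNR in closed form. We also treat estimation when the parameters are about as numerous as the samples, or more so. (Section 5)

These results concern information rather than computation, and our estimators take exponential time.

## 2 Related Works

**Recovering the pairing.** When $Q$ is known, the problem is Gaussian database alignment [3, 10]. Wang et al. [19] treat an unknown rotation with $d=o(\log n)$, and [13] obtains matching thresholds in the window $d\asymp\sqrt{n\log n}$. For scalar responses, Lufkin et al. [12] sharpen the permutation thresholds of [15] and raise the multivariate extension.

**Estimation with scalar responses.** Hsu et al. [8] prove SNR lower bounds for estimating a regression vector from shuffled data. Gong, Wu and Xu [6] establish an all-or-nothing transition at $\mathsf{snr}\asymp d\log d$ when $m=1$ and $d\ll\log n/\log\log n$. In that case, their result is more precise than ours by logarithmic factors.

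**Techniques.** The cycle expansion of the second moment for shuffled samples is due to Bai and Hsing [1] and was extended in [9]. Statistics that sum a kernel over all pairs appear in [9, 16], for a known joint law. Our converse follows the truncated second-moment approach to all-or-nothing transitions [14, 17]. The additional work here is to obtain upper and lower bounds with the same exponent, and error probabilities small enough to search over all matrices.

## 3 Notations and Model

**Data.** Let $\mathcal V=\{U\in\mathbb R^{d\times m}:U^\top U=I_m\}$. In (1), the vectors $x_i\sim N(0,I_d)$ and $w_i\sim N(0,I_m)$ are independent, $Q\in\mathcal V$ is unknown, and $\rho\in(0,1)$ is known. We observe $X=(x_1,\dots,x_n)$ and a uniformly shuffled list $Y$ of the $y_i$. In the analysis, $y_i$ always denotes the partner of $x_i$.

Write $\mathbb P_Q$ for the law of $(X,Y)$, and $\mathbb P$ for its average over uniform $Q$. Write $\mathbb P_0$ for the law of two independent standard Gaussian clouds. The norm $\|\cdot\|$ is the operator norm, and $\langle U,Q\rangle=\operatorname{tr}(U^\top Q)$. Set

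$$D=dm,\qquad \ell=\log D,\qquad \sigma^2=1-\rho^2,\qquad \mu=\tfrac m2\log(1+\mathsf{snr}).$$

Thus $\mu$ is the mutual information of one correctly matched pair when $Q$ is known.

**Assumption 1.** *$D\to\infty$, and $D\le n^{1-\delta}$ for a fixed $\delta\in(0,1)$.*

All of $d,m,\rho$ may depend on $n$.

**Effective sample size.** Let $\gamma=N(0,I_m)$, let $\nu$ be the law of $(Q^\top x_1,y_1)$, and let $K=d\nu/d(\gamma\otimes\gamma)$. Define

$$\Lambda(t)=\log\mathbb E_\nu K^t=t\mu-\tfrac m2\log(1-t^2\rho^2),\qquad \Psi_N=\min_{0\le t\le1}\{(1-t)\log N+\Lambda(t)\}. \tag{2}$$

We write $\Psi=\Psi_n$ and call $e^\Psi$ the effective sample size.

## 4 The All-or-Nothing Transition

### 4.1 Intuition

The following heuristic explains (2). Suppose we score possible partners of a point by $K$. A false partner has mean score one, so all false partners together have weight about $n$. The true partner then receives a share of about $\min(K/n,1)$. Summing over the points gives $\mathbb E_\nu\min(K,n)$, whose Chernoff bound is $e^\Psi$. Learning should become possible when this quantity reaches the number of parameters.

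### 4.2 Why Every Estimator Fails Below the Threshold

**Theorem 1 (Nothing can be learned).** *Under Assumption 1, suppose that $\Psi\le\ell-15\log\ell$. Then $\mathrm{TV}(\mathbb P,\mathbb P_0)\to0$. Moreover, for uniform $Q$ and every estimator $\widehat Q\in\mathcal V$,*

$$\Pr\big(|\langle\widehat Q,Q\rangle|\ge m/\ell\big)\to0.$$

The proof is in Appendix B. We first replace $K$ by a kernel that ignores unusually similar pairs but keeps the marginals and a spectral gap. This shows that the log-likelihood ratio at the true $Q$ is at most $\ell^3e^\Psi$ with high probability. That is too little to single out $Q$ among $e^{\Omega(D)}$ separated candidates.

### 4.3 Why an All-Pairs Score Succeeds Above the Threshold

We score a candidate matrix by summing over all $n^2$ pairs, without choosing a matching. Put

$$N=n/\log n,\qquad h=\min(K,N),\qquad J=\mathbb E_\nu h.$$

With $g(z)=\int h(z,y)\gamma(dy)$, the centered kernel is

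$$h^\circ(z,y)=h(z,y)-g(z)-g(y)+\textstyle\int g\,d\gamma.$$

For $U\in\mathcal V$, let $z_i=U^\top x_i$ and define

$$S(U)=\frac1n\sum_{i,j}h^\circ(z_i,y_j),\qquad W(z_1,\dots,z_n)=\frac1{n^2}\sum_{j=1}^n\int\Big(\sum_{i<j}h^\circ(z_i,y)\Big)^2\gamma(dy).$$

We *accept* $U$ if the following conditions hold.

1. Every row sum and column sum of the matrix $(h(z_i,y_j))_{i,j}$ is at most $5n$.
2. $W(z_1,\dots,z_n)\le\ell J$.
3. $S(U)\ge J/2$.

None of these conditions depends on the order of $Y$. The estimator returns any accepted point of a net of $\mathcal V$, after adding noise if the SNR is larger than needed.

**Theorem 2 (The map can be learned).** *Under Assumption 1, suppose that $\Psi\ge\ell+4\log\ell$. There is an estimator such that, with probability tending to one uniformly in $Q$,*

$$\frac1m\|\widehat Q-Q\|_F^2\le\frac{16\log\ell}{\delta\,\ell}.$$

*There is also a test of $\mathbb P_0$ against $\{\mathbb P_Q\}_{Q\in\mathcal V}$ whose two error probabilities tend to zero.*

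The proof is in Appendix C. Conditions 1 and 2 bound the increments and the variance of martingales formed along the hidden pairing. A wrong candidate is therefore accepted with probability $e^{-\Omega(J/\ell)}$, which permits a union bound over the net.

**Remark 1.** Near the transition, $\mu\le\Psi\le(1-\delta/2)\log n$ by (5) below. Given $X$ and $Q$, the list $Y$ carries at most $n\mu$ nats about the permutation. Fano's inequality thus rules out recovering a $1-o(1)$ fraction of the pairs there.

## 5 The Critical Signal-to-Noise Ratio

### 5.1 More Samples than Parameters

Let $\mathsf{snr}_*$ be the solution of $\Psi=\ell$.

**Corollary 1 (Critical SNR).** *Under Assumption 1, the boundaries in Theorems 1 and 2 both occur at*

$$\mathsf{snr}=\mathsf{snr}_*\cdot\exp\Big(\pm O\Big(\frac{\log\ell}{\min(m,\ell)}\Big)\Big).$$

*In particular, the transition is at $(1\pm o(1))\mathsf{snr}_*$ if $m\gg\log\ell$. Furthermore:*

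*(a) If $m\gg\ell$, which includes $m=d$, then*

$$m\cdot\mathsf{snr}_*\sim\begin{cases}\log D,& D\le n^{2/3},\\[2pt] 2\big(\sqrt{\log(n^2/D)}-\sqrt{\log(n/D)}\big)^2,& D\ge n^{2/3}.\end{cases}$$

*(b) If $\log n\ge\ell/2+m(D^{1/m}-1)$, then $\mathsf{snr}_*=D^{1/m}-1$.*

*(c) If $m\ll\ell\asymp\log n$, then $\mathsf{snr}_*=D^{(2+o(1))/m}$.*

The proof is in Appendix D. For rotations, increasing $n$ from just above $d^2$ to $d^3$ roughly halves the critical SNR. Further samples leave its leading term unchanged.

### 5.2 Many Parameters

Outside Assumption 1, the map can no longer be learned below the information barrier for the pairing.

**Theorem 3 (Many parameters).** *Suppose that $D\ge n^{1-o(1)}$ and $d=o(n)$, and fix $\varepsilon\in(0,1)$.*

*(a) If $\mu\le(1-\varepsilon)\log n$ or $n\mu=o(D)$, then for uniform $Q$, every estimator $\widehat Q\in\mathcal V$ has $\langle\widehat Q,Q\rangle/m\to0$ in probability.*

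*(b) If $\mu\ge(1+\varepsilon)\log n$ and $n\mu/D\to\infty$, then some estimator has $\|\widehat Q-Q\|_F^2/m\to0$ in probability, uniformly in $Q$.*

The proof is in Appendix E. Part (b) is a threshold-decoding argument of the kind used for recovering matchings [3], and we include it to complete the picture. The threshold is sharp when $D=o(n\log n)$. For larger $D$, only its order is determined.

## 6 Conclusions

We determined when an orthonormal linear map can be learned from unpaired Gaussian data. With polynomially more samples than parameters, (1) detection and estimation have the same threshold, (2) this threshold lies strictly below the one for the pairing, and (3) for rotations, the critical SNR has order $(\log d)/d$ with an explicit constant.

Several directions remain. First, the low-degree bounds of [11] suggest that efficient algorithms need a larger SNR, and the size of this gap is of interest. Second, we have not determined the optimal error rate above the threshold. Third, for bounded $m$, we locate the critical SNR only up to powers of $\log d$.

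The main limitations are the isotropic Gaussian model and the known noise level. Real embeddings have population structure that may make alignment easier.

---

The appendix has five parts:

- Appendix A: estimates for a single Gaussian pair.
- Appendix B: proof of Theorem 1.
- Appendix C: proof of Theorem 2.
- Appendix D: proof of Corollary 1.
- Appendix E: proof of Theorem 3.

Throughout, $D$ is sufficiently large, and constants in $O(\cdot)$ may depend on fixed parameters such as $\delta$. For kernels, $\|\cdot\|_2$ is the norm of $L^2(\gamma\otimes\gamma)$.

## A Estimates for a Single Pair

For an $m\times m$ matrix $A$ with $\|A\|<1$, let $\nu_A$ be the Gaussian law of $(z,y)$ with marginals $\gamma$ and $\mathbb E zy^\top=A$. Let $K_A=d\nu_A/d(\gamma\otimes\gamma)$, so that $K=K_{\rho I}$ is symmetric. Under $\mathbb P_Q$, the pairs $(U^\top x_i,y_i)$ are i.i.d. with law $\nu_{\rho R}$, where $R=U^\top Q$. We have

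$$\int K_A(z,u)K_{A'}(u,y)\gamma(du)=K_{AA'}(z,y),\qquad \int K_A(z,z)\gamma(dz)=\frac1{\det(I-A)}. \tag{3}$$

The first identity composes Gaussian Markov kernels. In the second, the integrand with respect to Lebesgue measure is the density of $N(0,I-AA^\top)$ at $(I-A)z$.

Writing out the Gaussian densities gives

$$\log K=\mu+\frac\rho2(|a|^2-|b|^2),\qquad a=\frac{z+y}{\sqrt{2(1+\rho)}},\quad b=\frac{z-y}{\sqrt{2(1-\rho)}}. \tag{4}$$

Under $\nu$, the vectors $a,b$ are independent standard Gaussians, which proves the formula for $\Lambda$ in (2). Convexity of $x\mapsto-\log(1-x)$ then gives

$$t\mu\le\Lambda(t)\le(t+t^2)\mu,\qquad \min(\mu,\log n)\le\Psi\le\min(2\mu,\log n). \tag{5}$$

The function $\Psi$ is continuous and nondecreasing in $\rho$, and ranges from $0$ to $\log n$. Adding independent Gaussian noise to $Y$ and rescaling lowers $\rho$ and preserves $\mathbb P_0$. **It therefore suffices to prove Theorems 1 and 2 with equality in their hypotheses on $\Psi$.**

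**Lemma 1.** *Let $1<N\le N'$, and let $t$ attain the minimum defining $\Psi_N$. Then*

$$t\ge1-\frac{\Psi_N}{\log N},\qquad t\mu\le\Psi_N,\qquad 0\le\Psi_{N'}-\Psi_N\le\Psi_N\frac{\log(N'/N)}{\log N}.$$

*In particular, if Assumption 1 holds, $\Psi\sim\ell$, and $n/\log n\le N\le n$, then $t\ge\delta/2$ and $m\rho^2\le2\mu=O(\ell)$.*

*Proof.* Both terms in $\Psi_N=(1-t)\log N+\Lambda(t)$ are nonnegative. Together with (5), this gives the first two bounds. Using the same $t$ for $N'$ gives the third. For the last statement, note that $\Psi_N\le\Psi\le(1-\delta/2)\log N$. ∎

**Lemma 2.** *Let $J_N=\mathbb E_\nu\min(K,N)$. Then $J_N\le e^{\Psi_N}$. If the minimizer $t$ is positive, then also $J_N\ge c\,e^{\Psi_N}/(1+\rho\sqrt m)$ for an absolute constant $c>0$.*

*Proof.* The upper bound follows from $\min(K,N)\le N^{1-t}K^t$.

For the lower bound, let $\nu^{(t)}$ be the law proportional to $K^t\nu$. Then

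$$J_N=e^{\Psi_N}\,\mathbb E_{\nu^{(t)}}\frac{\min(K,N)}{N^{1-t}K^t}.$$

Optimality gives $\Lambda'(t)=\log N$ if $t<1$, and $\Lambda'(1)\le\log N$ if $t=1$. Put $T=\log K-\Lambda'(t)$. The ratio above is at least $e^{-1}$ on the event $-1/(1-t)\le T\le0$, where $1/0=\infty$.

By (4), under $\nu^{(t)}$ we can write

$$T=\alpha(\chi_1-m)-\beta(\chi_2-m),\qquad \alpha=\frac{\rho}{2(1-t\rho)}\ge\beta=\frac{\rho}{2(1+t\rho)},$$

with independent $\chi_1,\chi_2\sim\chi^2_m$. By Stirling's formula, the $\chi^2_m$ density is at least $c'/\sqrt m$ on $(m-\sqrt m,m+\sqrt m)$, for an absolute $c'>0$.

Condition on $\chi_2\in[m,m+\sqrt m]$, an event of probability at least $c'$. Set $x=(\beta/\alpha)(\chi_2-m)\in[0,\sqrt m]$ and $v=\min(\sqrt m,2/\rho)$. The event $\chi_1-m\in[x-v,x]$ has probability at least $c'v/\sqrt m$. It implies the required bounds on $T$, since $\alpha v\le1/(1-t)$. ∎

**Lemma 3.** *For $U,Q\in\mathcal V$, $R=U^\top Q$ and $t\in[0,1]$,*

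$$\log\mathbb E_{\nu_{\rho R}}K^t\le\Lambda(t)-\frac{t\mu}{4m}\|U-Q\|_F^2.$$

*Proof.* Let $\Delta=I-(R+R^\top)/2$. Then $0\preceq\Delta\preceq2I$ and $\operatorname{tr}\Delta=\|U-Q\|_F^2/2$. Under $\nu_{\rho R}$,

$$\operatorname{Cov}(a)=I-\frac{\rho\Delta}{1+\rho},\qquad \operatorname{Cov}(b)=I+\frac{\rho\Delta}{1-\rho}. \tag{6}$$

Put $s=t\rho$. Tilting the law of $(a,b)$ by $e^{-s|b|^2/2}$ increases its precision matrix, so the covariance of $a$ remains at most $I$. Hence

$$\begin{aligned}\mathbb E e^{s(|a|^2-|b|^2)/2}&\le(1-s)^{-m/2}\det\big(I+s\operatorname{Cov}(b)\big)^{-1/2}\\&\le(1-s^2)^{-m/2}\det(I+t\,\mathsf{snr}\,\Delta)^{-1/2}.\end{aligned}$$

The last step uses $s\rho/((1-\rho)(1+s))\ge t\,\mathsf{snr}$. For $x\in[0,2]$, Bernoulli's inequality gives $1+t\,\mathsf{snr}\,x\ge(1+\mathsf{snr})^{tx/2}$. Apply this to each eigenvalue of $\Delta$ and use (4). ∎

## B Below the Threshold

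The first lemma is the cycle expansion of [1, 9].

**Lemma 4.** *Let $F\ge0$ be a kernel and let $u_1,u_2,\dots$ be i.i.d. with law $\gamma$. Suppose that $\tau_j=\mathbb E[F(u_1,u_2)\cdots F(u_j,u_1)]$ is finite for every $j\ge1$. Then*

$$\frac1{n!}\sum_{\pi}\mathbb E\prod_{i=1}^nF(u_i,u_{\pi(i)})\le\exp\Big(\sum_{j\ge1}\frac{|\tau_j-1|}j\Big).$$

*Proof.* Each expectation factors over the cycles of the permutation $\pi$. By the cycle index formula, the left side is the coefficient of $x^n$ in

$$\exp\Big(\sum_j\frac{\tau_jx^j}j\Big)=\frac1{1-x}\exp\Big(\sum_j\frac{(\tau_j-1)x^j}j\Big).$$

This coefficient is a partial sum of the coefficients of the last exponential. Their absolute values sum to at most the stated bound. ∎

The next lemma uses a standard comparison with a Gaussian matrix; see [18].

**Lemma 5.** *For uniform $Q\in\mathcal V$ and a fixed nonzero matrix $M$,*

$$\Pr(|\langle M,Q\rangle|\ge x)\le2\exp\big(-dx^2/(6\|M\|_F^2)\big).$$

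*Proof.* Write a standard Gaussian $d\times m$ matrix as $G=Q(G^\top G)^{1/2}$. The two factors are independent, and $\mathbb E[G\mid Q]=(\mathbb Es)Q$, where $s$ is a uniformly chosen singular value of $G$. We have $\mathbb Es^2=d$ and $\mathbb Es^4=d(d+m+1)\le3d^2$, so Hölder's inequality gives $\mathbb Es\ge\sqrt{d/3}$. By Jensen's inequality, $\mathbb E\exp(\theta(\mathbb Es)\langle M,Q\rangle)\le\exp(\theta^2\|M\|_F^2/2)$ for all real $\theta$. Chernoff's bound finishes the proof. ∎

The likelihood ratio for a known $Q$ is

$$L_Q=\frac{d\mathbb P_Q}{d\mathbb P_0}=\frac1{n!}\sum_\pi\prod_iK(Q^\top x_i,Y_{\pi(i)}).$$

**Proposition 1.** *Suppose that $\lambda\to\infty$, $\Psi\le\lambda\le\log n$, and $\mu=O(\lambda)$. Then $\mathbb P_Q(\log L_Q>\lambda^3e^\Psi)\to0$, uniformly in $Q$.*

*Proof.* In this proof, take $N=n\log n$. Since $(\log x)/x$ decreases for $x\ge e$, Lemma 1 gives $e^{\Psi_N}\le\lambda e^\Psi$.

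*Step 1: a modified kernel.* Let $q(z)=\int K\mathbf 1\{K>N\}\,\gamma(dy)\in[0,1]$ and $p=\int q\,d\gamma>0$. Define

$$K'=K\mathbf 1\{K\le N\}+\frac{q(z)q(y)}p,\qquad \widetilde K=\Big(1-\frac1n\Big)K'+\frac1n.$$

Both kernels are symmetric and integrate to one in each variable. Since $\int q^2d\gamma\le p$, we have $\|\widetilde K\|_2\le\sqrt{J_N}+1$. Lemma 2 then gives $\|\widetilde K\|_2^2\le4\lambda e^\Psi$.

The law $\nu'$ with density $K'$ is obtained from $\nu$ by replacing the conditional law $\nu(\cdot\mid K>N)$ with the product of its two equal marginals. For $f\in L^2(\gamma)$, this replacement preserves the conditional mean of $f(z)\pm f(y)$ and reduces its conditional variance by at most a factor of two. If $f$ has mean zero and variance one, it follows that

$$\mathbb E_{\nu'}(f(z)\pm f(y))^2\ge\tfrac12\mathbb E_\nu(f(z)\pm f(y))^2\ge1-\rho.$$

Here we used $|\mathbb E_\nu f(z)f(y)|\le\rho$, which holds because $K$ has eigenvalue $\rho^j$ on Hermite polynomials of degree $j$. Hence all eigenvalues of $K'$ and $\widetilde K$ on mean-zero functions have modulus at most $\kappa=(1+\rho)/2$.

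*Step 2: its second moment.* Define $\widetilde L$ like $L_Q$, with $\widetilde K$ in place of $K$. In $\mathbb E_0\widetilde L^2$, integrate out the $x_i$ and apply Lemma 4 to the operator square of $\widetilde K$. Here $\tau_j=\operatorname{tr}\widetilde K^{2j}$, so $0\le\tau_j-1\le\|\widetilde K\|_2^2\kappa^{2j-2}$. Therefore

$$\log\mathbb E_0\widetilde L^2\le\|\widetilde K\|_2^2\sum_{j\ge1}\frac{\kappa^{2j-2}}j\le4\|\widetilde K\|_2^2\log\frac4{\sigma^2}=O(\lambda^2e^\Psi).$$

*Step 3: exceptional pairs.* Put $k=\lambda^2e^\Psi/\log n$ and $H=n^2e^{2\mu}$. Let $\mathcal G$ be the event that at most $k$ true pairs have $K>N$ and none has $K>H$. The expected number of pairs with $K>N$ is at most $nJ_N/N\le k/\lambda$, and $\mathbb E_\nu K=e^{2\mu}$. Markov's inequality gives $\Pr(\mathcal G^c)\le1/\lambda+1/n$.

If $K\le N$, then $K\le\widetilde K/(1-1/n)$. If $N<K\le H$, then $K\le nH\widetilde K$. So for every event $\mathcal F$ determined by $(X,Y)$,

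$$\mathbb P_Q(\mathcal F\cap\mathcal G)\le4(nH)^k\,\mathbb E_0[\widetilde L\mathbf 1_{\mathcal F}]\le\exp\big(O(\lambda^2e^\Psi)\big)\,\mathbb P_0(\mathcal F)^{1/2}.$$

The last step uses Cauchy–Schwarz and $\log(nH)=O(\log n)$. Take $\mathcal F=\{\log L_Q>\lambda^3e^\Psi\}$. Markov's inequality gives $\mathbb P_0(\mathcal F)\le\exp(-\lambda^3e^\Psi)$, and the claim follows. ∎

*Proof of Theorem 1.* Assume $\Psi=\ell-15\log\ell$. By Lemma 1, Proposition 1 applies with $\lambda=\ell$. Thus $\mathbb P_Q(L_Q>e^B)\to0$ for $B=D/\ell^{12}$.

*Estimation.* On the event $L_Q\le e^B$, change measure to $\mathbb P_0$, under which the data are independent of $Q$. Lemma 5 gives

$$\Pr(|\langle\widehat Q,Q\rangle|\ge\eta m)\le\Pr(L_Q>e^B)+2\exp(B-\eta^2D/6). \tag{7}$$

Taking $\eta=1/\ell$ proves the claim about estimators.

*Detection.* Let $U,Q$ be independent and uniform, and put $R=U^\top Q$ and $A=\rho^2R$. Composition of Gaussian kernels gives

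$$\mathbb E_x[K(U^\top x,y)K(Q^\top x,y')]=K_A(y,y').$$

So Lemma 4 bounds $\mathbb E_0L_UL_Q$, and by (3) the cycle weights satisfy

$$\log\tau_j=-\log\det(I-A^j)=\sum_{i\ge1}\frac{\operatorname{tr}A^{ij}}i.$$

We claim that, outside an event of probability at most $2\ell^6\exp(-D/(6\ell^{11}))$,

$$|\operatorname{tr}A^j|\le O(1/\ell)\,2^{-j}\quad\text{for all }j\ge1. \tag{8}$$

- If $m\le\ell^3$, apply Lemma 5 to each entry of $R$. Outside an event of the stated probability, all entries have modulus at most $1/(m\ell)$. Then $|\operatorname{tr}R|\le1/\ell$, and $|\operatorname{tr}R^j|\le\|R\|_F^j\le\ell^{-j}$ for $j\ge2$.
- If $m>\ell^3$, Lemma 5 gives $|\operatorname{tr}R|\le m/\ell^2$ except with probability $2\exp(-D/(6\ell^4))$. Since $m\rho^2=O(\ell)$, we get $|\operatorname{tr}A|=O(1/\ell)$. For $j\ge2$, use $|\operatorname{tr}A^j|\le m\rho^{2j}$, together with $m\rho^4=O(1/\ell)$ and $\rho^2\le1/2$.

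When (8) holds, Lemma 4 gives $\mathbb E_0L_UL_Q\le1+O(1/\ell)$.

Now let $L'=\int L_Q\mathbf 1\{L_Q\le e^B\}\,dQ$. Then $\mathbb E_0L'\to1$. For pairs $(U,Q)$ violating (8), the product of the two truncated likelihood ratios has mean at most $e^B$. Therefore

$$\mathbb E_0(L')^2\le1+O(1/\ell)+2\ell^6\exp\big(B-D/(6\ell^{11})\big)=1+o(1).$$

Hence $L'\to1$ in $L^2(\mathbb P_0)$. The difference $d\mathbb P/d\mathbb P_0-L'$ is nonnegative with mean $o(1)$, so $\mathrm{TV}(\mathbb P,\mathbb P_0)\to0$. ∎

## C Above the Threshold

*Proof of Theorem 2.* Assume $\Psi=\ell+4\log\ell$, and use the notation of Section 4.3. Let $t$ be the minimizer for $\Psi_N$, where $N=n/\log n$. Lemma 1 gives $t\ge\delta/2$, $\mu=O(\ell)$ and $\Psi_N\ge\Psi-(1+o(1))\log\ell$. By Lemma 2,

$$e^{\Psi_N}=O(\sqrt\ell\,J),\qquad J\ge D\ell^{5/2-o(1)}. \tag{9}$$

Since $0\le g\le1$, we have $h-2\le h^\circ\le h+1$. Centering is an orthogonal projection, so $\|h^\circ\|_2^2\le\|h\|_2^2\le J$. It follows that $\mathbb EW\le J$ when the arguments of $W$ are i.i.d. with law $\gamma$. In particular, the event

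$$\mathcal E=\{W(y_1,\dots,y_n)\le\ell J\}$$

has probability at least $1-1/\ell$. This event does not depend on the candidate $U$.

Let $\mathcal N$ be a maximal $r$-separated subset of $\mathcal V$ in operator norm, where $r=\sigma^{2m+2}/(2m)$. The volume bound gives $|\mathcal N|\le(3/r)^D=e^{O(D\ell)}$.

For a fixed $U$, write $S(U)=S_0+S_1+S_2$, collecting the terms with $i=j$, $i<j$ and $i>j$, respectively. Let $M_U=\mathbb Eh(z_1,y_1)$.

*Step 1: the off-diagonal terms.* We have $S_1=\sum_j\xi_j$, where $\xi_j=n^{-1}\sum_{i<j}h^\circ(z_i,y_j)$. Reveal the pairs $(z_j,y_j)$ in order. Whatever the dependence within a pair, $y_j$ has law $\gamma$ and is independent of the earlier pairs. So the $\xi_j$ are martingale differences, and their conditional variances sum to $W(z_1,\dots,z_n)$.

Condition 1 implies $\xi_j\le6$ for all $j$. For $0<\theta\le1/6$, we have $e^{\theta\min(\xi,6)}\le1+\theta\xi+\theta^2\xi^2$. As in Freedman's argument [5], iterated conditioning gives

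$$\mathbb E\exp\Big(\theta\sum_j\min(\xi_j,6)-\theta^2W(z_1,\dots,z_n)\Big)\le1.$$

Taking $\theta=1/(16\ell)$ yields

$$\Pr(S_1\ge J/8,\ \text{Conditions 1 and 2 hold})\le e^{-J/(256\ell)}.$$

By symmetry of $h^\circ$, the same bound holds for $S_2$, with $\mathcal E$ in place of Condition 2.

*Step 2: wrong candidates are rejected.* Suppose that $\|U-Q\|_F^2/m>16\log\ell/(\delta\ell)$. By (5), $2\mu\ge\ell$. The bound $h\le N^{1-t}K^t$, Lemma 3 and (9) give

$$M_U\le e^{\Psi_N}/\ell\le J/16.$$

The variables $h(z_i,y_i)/n$ are independent and lie in $[0,1]$, and $S_0$ exceeds their sum by at most one. Chernoff's bound gives

$$\Pr(S_0\ge J/4)\le\exp\big(1-J/4+(e-1)M_U\big)\le e^{1-J/8}.$$

Combining this with Step 1, the probability that any such $U\in\mathcal N$ is accepted is at most

$$\frac1\ell+e^{O(D\ell)}\big(2e^{-J/(256\ell)}+e^{1-J/8}\big).$$

This tends to zero by (9). Under $\mathbb P_0$, every candidate has $M_U\le1$, so with high probability no candidate is accepted.

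*Step 3: a nearby candidate is accepted.* Choose $U\in\mathcal N$ with $\|U-Q\|\le r$, and put $R=U^\top Q$. Then $\|I-\rho^2R\|\le\sigma^2+r$. By (3),

$$\begin{aligned}\|K_{\rho R}-K\|_2^2&=\frac1{\det(I-\rho^2RR^\top)}-\frac2{\det(I-\rho^2R)}+\sigma^{-2m}\\&\le2\sigma^{-2m}-2(\sigma^2+r)^{-m}\le2mr\sigma^{-2m-2}=1.\end{aligned}$$

Cauchy–Schwarz gives $|M_U-J|\le\|h\|_2\le\sqrt J$. The sum $n^{-1}\sum_ih(z_i,y_i)$ has mean $M_U$ and variance at most $M_U$, and it exceeds $S_0$ by at most two. Also $\mathbb ES_1^2,\mathbb ES_2^2\le J$. Chebyshev's inequality now gives Condition 3 with probability $1-O(1/J)$.

Condition 2 holds with probability at least $1-1/\ell$, by Markov's inequality.

For Condition 1, fix $i$ and condition on $z_i$. The terms $h(z_i,y_j)$ with $j\ne i$ are independent, lie in $[0,N]$, and have mean at most one. Their sum exceeds $4n$ with probability at most $\exp((e-5)n/N)\le n^{-2}$. The diagonal term is at most $n$. Columns are treated in the same way, so Condition 1 holds with probability at least $1-2/n$.

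Thus, with high probability, some point of $\mathcal N$ is accepted, and every accepted point satisfies the stated error bound. The test declares dependence exactly when some point of $\mathcal N$ is accepted. ∎

## D The Critical SNR

*Proof of Corollary 1.* While $\Psi<\log n$, its minimizer is positive, so $\Psi$ is strictly increasing in $\rho$. Hence $\mathsf{snr}_*$ is well defined.

Use subscripts $-$ and $+$ for the parameters at which $\Psi$ equals $\ell-15\log\ell$ and $\ell+4\log\ell$. Let $t\ge\delta/2$ be the minimizer at $\rho_+$. Since $d\mu/d\log\mathsf{snr}=m\rho^2/2$,

$$19\log\ell\ge\Lambda_+(t)-\Lambda_-(t)\ge t(\mu_+-\mu_-)\ge\frac\delta4\,m\rho_-^2\log\frac{\mathsf{snr}_+}{\mathsf{snr}_-}.$$

By (5), $2\mu_-\ge\ell/2$. Hence $m\rho_-^2\ge m(1-e^{-\ell/(2m)})=\Omega(\min(m,\ell))$, which proves the first claim.

(a) Lemma 1 gives $\rho_*^2=O(\ell/m)\to0$. Moreover,

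$$\tfrac12m\rho^2(t+t^2)\le\Lambda(t)\le\tfrac12m\,\mathsf{snr}\,(t+t^2).$$

Thus $m\cdot\mathsf{snr}_*\sim2x$, where $x$ solves $\min_{0\le t\le1}\{(1-t)\log n+x(t+t^2)\}=\ell$. This minimum equals $2x$ if $3x\le\log n$. It equals $\log n-(\log n-x)^2/(4x)$ if $x\le\log n\le3x$. Solving for $x$ gives the two formulas.

(b) At $\mathsf{snr}=D^{1/m}-1$, the hypothesis says that $\Lambda'(1)=\mu+m\,\mathsf{snr}\le\log n$. By convexity the minimizer is $t=1$, so $\Psi=2\mu=\ell$.

(c) By (5), $\mu_*\le\ell$. Taking $t=1-s$ for a fixed $s\in(0,1)$ gives $\ell\le s\log n+\mu_*+\frac m2\log(1/s)$. Since $s$ is arbitrary, $\mu_*\sim\ell$. ∎

## E Many Parameters

*Proof of Theorem 3.* (a) By (7), it suffices to find $B=o(D)$ with $\mathbb P_Q(L_Q>e^B)\to0$.

If $\mu\le(1-\varepsilon)\log n$, then (5) with $t=\varepsilon/2$ gives $\Psi\le(1-\varepsilon^2/4)\log n$. Proposition 1 with $\lambda=\log n$ supplies $B$.

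If $n\mu=o(D)$, data processing gives $\mathbb E_{\mathbb P_Q}\log L_Q\le n\mu$. The negative part of $\log L_Q$ has mean at most one, so Markov's inequality supplies $B$.

(b) Fix $\eta\in(0,1)$ and put $\theta=\min(\eta/16,\varepsilon/4)$. For a candidate $U$, call $(i,j)$ *good* if $K(U^\top x_i,y_j)\ge e^{(1-\theta)\mu}$. Accept $U$ if there is a matching of at least $n/2$ good pairs. Search over an operator-norm net of radius $\theta\sigma^2/4$, whose size is $\exp(O(D)+2d\mu)=e^{o(n\mu)}$.

For the net point nearest to $Q$, (4) and (6) show that $\log K$ on a true pair has mean

$$\mu-\mathsf{snr}\operatorname{tr}\Delta\ge(1-\theta/2)\mu$$

and variance $O(m\rho^2)=O(\mu)$. Each true pair is therefore good with probability $1-o(1)$, and this net point is accepted with high probability.

Now suppose that $\|U-Q\|_F^2\ge\eta m$. Lemma 3 and (5), with $t=\eta/16$, show that a true pair is good with probability at most $e^{-\eta^2\mu/128}$.

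View a matching of good pairs as a directed graph on $\{1,\dots,n\}$, and delete one edge from each cycle of length at least two. What remains consists of $f$ loops and of vertex-disjoint paths with $k$ edges in total, where $f+k\ge n/4$. For given $f$ and $k$, there are at most $3^nn^k$ such graphs.

Along a path, the product of the factors $K$ has mean one, as we see by integrating out the vertices from its start. Different components are independent. By Markov's inequality, all edges of a given graph are good with probability at most

$$\exp\big(-f\eta^2\mu/128-k(1-\theta)\mu\big).$$

Since $\log n\le\mu/(1+\varepsilon)\le(1-2\theta)\mu$, the probability of accepting $U$ is at most

$$(n+1)^2\,3^n\exp\Big(-\frac{n\mu}4\min\Big(\frac{\eta^2}{128},\theta\Big)\Big)=e^{-\Omega(n\mu)}.$$

A union bound over the net shows that, with high probability, every accepted point has $\|U-Q\|_F^2<\eta m$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎
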